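# Sharp Mixing of the Swendsen-Wang Sampler for Stochastic Partitioned Attractive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Jang, Galanis, Shin, Štefankovič and Vigoda proved that the Swendsen-Wang chain for the ferromagnetic Ising model mixes in $O(\log n)$ steps on dense stochastic partitioned graphs when the couplings are $\Omega(1)$. They conjectured that this restriction on the couplings is unnecessary. We prove $O(\log n)$ mixing at every temperature bounded away from the critical one, where the couplings have order $1/n$. The result holds on every dense expander, with non-uniform couplings and arbitrary external fields of one sign. At fixed non-critical temperatures it extends to stochastic partitioned graphs of logarithmic degree. At the critical point of the dense zero-field model, we prove that the mixing time is $\Theta(n^{1/4})$.

## 1 Introduction

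Learning and inference in graphical models usually rely on Markov chain sampling, so their cost is governed by a mixing time. An attractive binary pairwise model on a graph $G=(V,E)$ with $n$ vertices is a ferromagnetic Ising model,
$$\mu(\sigma)\propto\exp\Big(\sum_{vw\in E}\beta_{vw}\sigma_v\sigma_w+\sum_{v\in V}\gamma_v\sigma_v\Big),\qquad \sigma\in\{-1,1\}^V,\quad\beta_{vw}\ge0 .$$
Let $J=[\beta_{vw}]$ be the symmetric coupling matrix, with zeros on the diagonal and on non-edges, and let $\lambda(J)$ be its largest eigenvalue. On dense graphs the zero-field model orders when $\lambda(J)$ passes $1$, and single-site samplers then become slow. The Swendsen-Wang chain [21] can move between the ordered phases because it updates whole clusters.

Park et al. [19] proved two $O(\log n)$ bounds for this chain. The first covers dense stochastic partitioned graphs with $\beta_{vw}=\Omega(1)$, which means $\lambda(J)=\Omega(n)$. The second covers every constant $\lambda(J)\ne1$, but only on complete bipartite graphs with equal couplings and no field. They conjectured that the first bound needs no lower bound on the couplings, and that the second holds for general stochastic partitioned graphs.

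We prove both statements for couplings of comparable size away from $\lambda(J)=1$. At $\lambda(J)=1$ we show that logarithmic mixing fails and that the correct order is $n^{1/4}$. The only property of the dense graph that we use is a deterministic cut condition.

**Related work.** On the complete graph, Long, Nachmias, Ning and Peres [17] obtained the orders $\Theta(1)$, $\Theta(n^{1/4})$ and $\Theta(\log n)$ at high, critical and low temperature. Blanca and Song [8] later proved cutoff at low temperature. These analyses, like the bipartite one in [19], use symmetry to reduce the chain to its spin counts. That reduction is unavailable on a random graph or with unequal couplings.

On arbitrary graphs the mixing time is polynomial [13, 11]. Logarithmic bounds hold in uniqueness regimes [5, 7] and on bounded-degree graphs with a field [9]. Guo and Pan [14] derive degree-free entropy contraction from spectral independence, and we claim no novelty for the zero-field case $\lambda(J)<1$. Spectral independence fails at and below the critical temperature, which is the range of interest here. In the ordered regime, Paliy and Sohn [18] analyze single-site dynamics within one phase.

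Several of our tools are borrowed. We use the Hubbard–Stratonovich transform as in [4, 15], the entropic independence argument of [2], the ghost field of [1], and a spectral profile iteration [12]. The comparison through isolated vertices goes back to [6], and a degree-free form appears in [14]. The halving of the minority at very low temperature comes from [19]. Lemma 7 is an entropy version of Harris's small-set argument; related extensions of local inequalities appear in [3, 18].

## 2 Preliminaries

### 2.1 Swendsen-Wang Sampler

A transition $X_t\to X_{t+1}$ has two steps.

1. Keep each edge $vw$ with $X_t(v)=X_t(w)$ independently with probability $q_{vw}=1-e^{-2\beta_{vw}}$. Call the set of kept edges $\omega$, and its components *clusters*.
2. Give each cluster $\mathcal C$ an independent spin with mean $\tanh\sum_{v\in\mathcal C}\gamma_v$.

We write $\mathcal C_v$ for the cluster of $v$. If $\sigma\sim\mu$ and $\omega$ is drawn from $\sigma$ by step 1, then step 2 is the law of $\sigma$ given $\omega$ [10]. The transition operator is therefore $Pf=E[E[f|\omega]\,|\,\sigma]$. It is reversible and positive semidefinite.

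### 2.2 Mixing Time and Entropy

The mixing time $T_{\rm mix}$ is the least $t$ such that, from every start, the law of $X_t$ is within total variation distance $1/4$ of $\mu$. If any two copies can be coupled to agree at time $t$ with probability $\Omega(1)$, then $T_{\rm mix}=O(t)$ [16].

Put $\Psi_a(t)=t\log(t/a)-t+a$, so that $\operatorname{Ent}f=\min_aE\Psi_a(f)$. Define
$$\mathcal D(f)=E\operatorname{Ent}(f|\omega),\qquad \mathcal E(f)=E\operatorname{Var}(f|\omega).$$
Jensen's inequality gives
$$\operatorname{Ent}f-\operatorname{Ent}Pf\ge\mathcal D(f),\qquad Ef^2-E(Pf)^2\ge\mathcal E(f).\tag{1}$$
Let $f_t$ be the density of $X_t$ with respect to $\mu$, so that $f_{t+1}=Pf_t$. For $\gamma\ge0$, step 2 gives $P(\sigma,\sigma')\le\exp(\gamma\cdot\sigma'-\sum_v\gamma_v)$. Hence $\operatorname{Ent}f_1=O(n)$ whenever $J$ has bounded row sums.

We also use the entropy inequality $E_\nu Y\le{\rm KL}(\nu\|\rho)+\log E_\rho e^Y$ and its consequence
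$$\rho(\mathcal A)\le Ce^{-a}\ \Longrightarrow\ \nu(\mathcal A)\le\frac{{\rm KL}(\nu\|\rho)+\log(1+C)}{a}.\tag{2}$$

## 3 Main Results

Write $J(S,S')=\sum_{v\in S,w\in S'}\beta_{vw}$. We call $J$ **$K$-expanding at scale $\beta>0$** if
$$\max_{v,w}\beta_{vw}\le K\beta\qquad\text{and}\qquad J(S,V\setminus S)\ge\beta\,|S|\,|V\setminus S|\quad\text{for all }S\subseteq V.$$
We call $(J,\gamma)$ **$\varepsilon$-noncritical** if $|\lambda(J)-1|\ge\varepsilon$ or $\sum_v\tanh|\gamma_v|\ge\varepsilon n$.

Throughout, the fields are all nonnegative or all nonpositive, and they may have any size. The parameters $K\ge1$ and $\varepsilon,\alpha\in(0,1/2)$ are constants.

### 3.1 $O(\log n)$ Mixing Away from the Critical Temperature

**Theorem 1.** *If $J$ is $K$-expanding at any scale $\beta=\beta(n)$ and $(J,\gamma)$ is $\varepsilon$-noncritical, then $T_{\rm mix}=O(\log n)$. The implied constant depends only on $K$ and $\varepsilon$.*

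The complete graph shows that this order cannot be improved [17]. The next theorem allows sparse graphs in part (a) and removes all upper bounds on the couplings in part (b).

**Theorem 2.** *There is $\eta=\eta(K,\varepsilon)>0$ such that $T_{\rm mix}=O(\log n)$ under either of the following conditions.*

*(a) The row sums of $J$ are at most $K$, and $\|J-J^\circ\|\le\eta$ in operator norm, where $J^\circ$ is a $K$-expanding coupling matrix with entries at most $K/n$ and $(J^\circ,\gamma)$ is $\varepsilon$-noncritical.*

*(b) $V$ splits into parts $V_i$ of size at least $\alpha n$, and on each part $J$ dominates entrywise a matrix that is $K$-expanding at scale $4\log n/|V_i|$.*

### 3.2 $\Theta(n^{1/4})$ Mixing at the Critical Temperature

**Theorem 3.** *If $J$ is $K$-expanding, $\lambda(J)=1+O(n^{-1/2})$ and $\gamma=0$, then $T_{\rm mix}=\Theta(n^{1/4})$.*

### 3.3 Stochastic Partitioned Graphs

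The graph $G(n,[\alpha_i],[p_{ij}])$ has $r$ parts $V_i$ of sizes $\alpha_in$. A pair $v\in V_i$, $w\in V_j$ is joined independently with probability $p_{ij}$. Fix $\alpha_i>0$ and a nonzero irreducible symmetric matrix $[p_{ij}]$. Given symmetric constants $B_{ij}>0$, let $\lambda_*$ be the Perron eigenvalue of $[B_{ij}p_{ij}\alpha_j]$.

**Corollary 4.** *Statements (i) and (ii) hold with probability $1-e^{-\Omega(n)}$ over the graph, and (iii) with probability $1-o(1)$.*

*(i) Simultaneously for all $\beta>0$, every choice of edge couplings in $[\beta,K\beta]$ is $O(1)$-expanding. Thus Theorems 1 and 3 apply.*

*(ii) Suppose $\beta_{vw}=B_{ij}/n+O(n^{-2})$ on edges between $V_i$ and $V_j$. Then $T_{\rm mix}=O(\log n)$ if $\lambda_*\neq1$, and $T_{\rm mix}=\Theta(n^{1/4})$ if $\lambda_*=1$ and $\gamma=0$.*

*(iii) Suppose instead that the edge probabilities are $p_{ij}d/n$ and the couplings are $B_{ij}/d$, where $C\log n\le d\le n$ for a large constant $C$. Then $T_{\rm mix}=O(\log n)$ if $\lambda_*\ne1$.*

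Theorem 1 of [19] follows from (i) and Theorem 2(b). Use the parts $V_i$ under its condition (a), and the single part $V$ under its condition (b) with $r\ge2$. Part (ii) contains Theorem 2 of [19], where $\lambda_*=B/2$, and settles the value $B=2$ excluded there.

## 4 Proofs of Theorems

### 4.1 Notation and Gaussian Decomposition

We assume that $\gamma\ge0$ and that $n$ is large. The letters $c,C$ denote positive constants that may change from line to line. Functions and products of vectors act coordinatewise, and $a(S)=\sum_{v\in S}a_v$.

Call a symmetric matrix $R$ *weak* if $R\preceq(1-c)I$, its rows have Euclidean norm at most $C/\sqrt n$, and $\sum_v|R_{vv}|\le C$. For $y\in\mathbb R^n$ put
$$\rho_y(\sigma)=\frac{e^{\sigma^TR\sigma/2+y\cdot\sigma}}{Z(y)},\qquad F(y)=\max_{m\in[-1,1]^n}\Big\{\tfrac12m^TRm+y\cdot m+\sum_v\mathsf h(m_v)\Big\},$$
where $\mathsf h(t)$ is the entropy of a spin with mean $t$.

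The objective is strongly concave. Its maximizer $m=m(y)$ is the unique solution of $m=\tanh(Rm+y)$. With $D_m={\rm diag}(1-m_v^2)$, we have $\nabla F=m$ and $\nabla^2F=(D_m^{-1}-R)^{-1}\preceq CI$. Let $\pi_y$ be the product measure with mean $m(y)$.

**Lemma 5.** *For weak $R$, the following hold uniformly in $y$.*

*(a) $|\log Z(y)-F(y)|\le C$ and $E_{\pi_y}(\rho_y/\pi_y)^{1+c}\le C$.*

*(b) For every law $\nu$ and every matrix $A$ of bounded Frobenius norm,*
$$\|E_\nu\sigma-E_{\rho_y}\sigma\|^2\le C\,{\rm KL}(\nu\|\rho_y),\qquad E_\nu\|A(\sigma-m(y))\|^2\le C\,{\rm KL}(\nu\|\rho_y)+C.$$

*(c) If $\Lambda$ contains each vertex independently with a fixed positive probability, then $\operatorname{Ent}f\le C\,E\operatorname{Ent}(f|\Lambda,\sigma_{V\setminus\Lambda})$ under $\rho_y$.*

Now suppose that $J$ has bounded row sums and differs from $Q+R$ by a multiple of $I$, where $0\preceq Q\preceq CI$ and $R$ is weak. Let $\varphi=Q^{1/2}\sigma+\xi$, with $\xi$ an independent standard Gaussian vector.

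Given $\varphi$, the spins have law $\rho_y$ with $y=\gamma+Q^{1/2}\varphi$. By Lemma 5(a), the density of $\varphi$ is, up to bounded factors, proportional to $e^{-U}$, where
$$U(\varphi)=\tfrac12\|\varphi\|^2-F(\gamma+Q^{1/2}\varphi).$$

**Lemma 6.** *For $f>0$ and $g=E[f|\varphi]$,*
$$E\operatorname{Ent}(f|\varphi)+E\big[\|\nabla g\|^2/g\big]\le C\,\mathcal D(f).$$
*For every real $f$, $E\operatorname{Var}(f|\varphi)\le C\,\mathcal E(f)$.*

When $\sigma$ has law $\nu=f\mu$, we generate all auxiliary variables from $\sigma$ by the same rules. The first term in Lemma 6 then equals $E_\nu{\rm KL}(\nu(\cdot|\varphi)\|\rho_y)$.

### 4.2 Proofs of Theorems 1 and 2

Lemmas 5–10 are proved in Appendix A.

**Bounded row sums: Theorem 2(a).** We prove an entropy inequality near the positive phase and show that the chain visits this region in $O(1)$ steps with constant probability. The following lemma shows that one visit is enough.

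**Lemma 7.** *Let $0\le\chi(\sigma)\le1$ and $T=O(1)$. Suppose that $\max_{t\le T}P^t\chi\ge c$ everywhere, and that $E[\chi\Psi_a(f)]\le C\mathcal D(f)$ for all $f>0$, where $a=E[\chi f]/E\chi$. Then $\operatorname{Ent}P^{T+1}f\le(1-c')\operatorname{Ent}f$ for a constant $c'>0$.*

**Lemma 8.** *In the setting of Theorem 2(a), suppose $\lambda(J^\circ)>1-\varepsilon$. There is a solution of $m^*=\tanh(\gamma+J^\circ m^*)$ with $D_{m^*}^{1/2}J^\circ D_{m^*}^{1/2}\preceq(1-c)I$. Moreover, for each $\delta>0$ there are constants $T,c'>0$ such that, for $\eta$ small enough and every $X_0$,*
$$\max_{t\le T}\Pr\big(\|J^\circ(X_t-m^*)\|\le\delta\sqrt n\big)\ge c'.$$

Here and in the proof of Lemma 8, $o(\cdot)$ refers to $n\to\infty$ and $\eta\to0$. Let $L$ be the spectral part of $J^\circ$ with eigenvalues above $1/2$, so that $\operatorname{tr}L\le2K^2$. Take
$$R=J^\circ-L,\qquad Q=L+(J-J^\circ)+\eta I.$$
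We have $\|Ra\|,\|La\|\le\|J^\circ a\|$ for all $a$, and $R$ is weak. Since $0\preceq Q-L\preceq2\eta I$,
$$E\big[\|Q^{1/2}\varphi-L\sigma\|^2\,\big|\,\sigma\big]\le4\eta^2n+\operatorname{tr}Q=o(n).\tag{3}$$

If $\lambda(J^\circ)\le1-\varepsilon$, put $\mathcal G=\mathbb R^n$. Otherwise, for a small constant $\delta$, let $\mathcal G$ be the convex set $\{\varphi:\|Q^{1/2}\varphi-Lm^*\|\le2\delta\sqrt n\}$. Put $\chi(\sigma)=\Pr(\varphi\in\mathcal G|\sigma)$. Lemma 8 and (3) give the first hypothesis of Lemma 7.

We claim that $m=m(\gamma+Q^{1/2}\varphi)$ satisfies $D_m^{1/2}J^\circ D_m^{1/2}\preceq(1-c)I$ on $\mathcal G$. This is clear in the first case. In the second, $m^*=m(\gamma+Lm^*)$, so $\|m-m^*\|\le C\delta\sqrt n$. The entries of $J^\circ$ are $O(1/n)$, so replacing $m^*$ by $m$ changes the matrix by $O(\sqrt\delta)$ in Frobenius norm. This proves the claim.

For small $\eta$ it follows that $D_m^{-1}-R\succeq L+cI\succeq(1+c')Q$. Hence $\nabla^2U\succeq c''I$ on $\mathcal G$.

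By the Bakry–Émery and Holley–Stroock theorems [3], a density on a convex set that is within bounded factors of a uniformly log-concave one satisfies $\operatorname{Ent}g\le CE[\|\nabla g\|^2/g]$, with $C$ independent of the dimension. Apply this to the law of $\varphi$ given $\mathcal G$. With $g=E[f|\varphi]$ and $a=E[g|\mathcal G]$, Lemma 6 gives
$$E[\chi\Psi_a(f)]=E[\operatorname{Ent}(f|\varphi);\mathcal G]+E[\Psi_a(g);\mathcal G]\le C\mathcal D(f).$$
Lemma 7, the bound $\operatorname{Ent}f_1=O(n)$ and Pinsker's inequality complete the proof. ∎

**Very low temperatures: Theorem 2(b).** We first create a large majority.

**Lemma 9.** *For all $K,\delta>0$ there are $B_0,T,c>0$ with the following property. Suppose $J$ dominates a coupling matrix with entries at most $KB/n$ and row sums at least $B$, where $B\ge B_0$. Then, from every start, $X_T$ has at most $\delta n$ minus spins with probability at least $c$.*

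Put $\delta=1/(8K)$. Suppose a matrix on $n$ vertices is $K$-expanding at scale $B/n$, and let $|M|\ge(1-2\delta)n$. Every $S\subseteq M$ with $|S|\le n/2$ then has $J(S,M\setminus S)\ge B|S|/2-2\delta KB|S|=B|S|/4$. So if $M$ is monochromatic,
$$\Pr(\omega\text{ has no edge between }S\text{ and }M\setminus S)\le e^{-B|S|/2}.\tag{4}$$

Apply Lemma 9 with the block-diagonal matrix given by the hypothesis. With probability $\Omega(1)$, each part then has a minority of at most $\delta|V_i|$ vertices. By (4) with $B=4\log n$ and a union bound, the majority of each part is connected in the next $\omega$, except with probability $O(1/n)$.

While this persists, no minority gains a vertex. Each minority vertex takes the spin of its majority with probability at least $1/2$, because cluster spins have nonnegative means. After $\lceil2\log_2n\rceil$ steps, all parts are therefore monochromatic with probability $1-o(1)$.

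One further step gives the all-plus state with probability at least $2^{-1/\alpha}-o(1)$. Thus two independent copies agree at a fixed time $O(\log n)$ with probability $\Omega(1)$. ∎

**All scales: Theorem 1.** It remains to bridge the two regimes.

**Lemma 10.** *There is $B_1=B_1(K)$ such that $T_{\rm mix}=O(\log n)$ whenever $J$ is $K$-expanding at scale $B/n$ with $B_1\le B\le4\log n$.*

If $\beta n\le B_1$, use Theorem 2(a) with $J^\circ=J$ and a larger $K$. If $\beta n\ge4\log n$, use Theorem 2(b). Otherwise use Lemma 10. ∎

### 4.3 Proof of Theorem 3

Here $\beta=\Theta(1/n)$. Let $u\ge0$ be the Perron vector of $J$, with $\|u\|^2=n$, and put $M=u\cdot\sigma$. Take $Q=uu^T/n$ and $R=J-Q$. Only the component of $\varphi$ along $u$ depends on $\sigma$, so we regard $\varphi=M/\sqrt n+\xi$ as a scalar. Set
$$x=n^{-1/2}\varphi,\qquad z=n^{-1/4}\varphi,\qquad\langle z\rangle=1+|z|,\qquad\Phi(z)=U(n^{1/4}z)-U(0).$$
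The following lemmas are proved in Appendix B.

**Lemma 11.** *We have $c\le u_v\le C$, the second eigenvalue of $J$ is at most $1-c$, and $R$ is weak. The function $\Phi$ is even, $|\Phi'(z)|\le C\langle z\rangle^3$, and $\Phi'(z)\ge c\min(z^3,\sqrt n\,z)$ for $z\ge C$. In particular, $z$ has density $\Theta(e^{-\Phi})$.*

**Lemma 12.** *Every probability density $f$ satisfies $\operatorname{Ent}f\le Cn^{1/5}(\mathcal D(f)+1)^{4/5}$.*

**Lemma 13.** *Fix $A\ge1$ and let $W=[-An^{1/20},An^{1/20}]$. For every real function $h(\sigma)$ there is a Lipschitz function $g$ on $W$ with*
$$E\Big[(h-g(z))^2+n^{-1/4}\frac{g'(z)^2}{\langle z\rangle};\ z\in W\Big]\le C_A\,\mathcal E(h).$$

**Lemma 14.** *$\mathcal E(M^2)\le Cn^{11/4}$.*

**Upper bound.** By (1) and Lemma 12, each step raises $(\operatorname{Ent}f_t)^{-1/4}$ by at least $cn^{-1/4}$ as long as $\operatorname{Ent}f_t\ge Cn^{1/5}$. Hence $\operatorname{Ent}f_t\le Cn^{1/5}$ at some $t=O(n^{1/5})$.

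By (2), for a large constant $A_1$ the function $h_0=f_t\mathbf 1\{f_t\le\exp(A_1n^{1/5})\}$ has mean at least $9/10$. It suffices to show that $h=P^jh_0$ has variance at most $1/100$ for some $j=O(n^{1/4})$.

Choose $A$ so that $\Pr(z\notin W)\le\exp(-3A_1n^{1/5})$. Take $g$ from Lemma 13 and put $\mathcal E_*=n^{1/4}\mathcal E(h)$. Muckenhoupt's inequality [3] states that
$$\int_0^b(g-g(0))^2w_1\le4\sup_{0<t<b}\Big(\int_t^bw_1\int_0^t\frac1{w_2}\Big)\int_0^b(g')^2w_2.$$
Apply it on each half of $W$ with $w_1=\langle z\rangle^5e^{-\Phi}$ and $w_2=\langle z\rangle^{-1}e^{-\Phi}$. By Lemma 11, the two integrals in the supremum are $O(\langle t\rangle^2e^{-\Phi(t)})$ and $O(\langle t\rangle^{-2}e^{\Phi(t)})$. Also $\langle z\rangle^5\le Cn^{1/4}$ on $W$. This gives the first bound below, and Cauchy–Schwarz gives the second:
$$E[(h-g(0))^2\langle z\rangle^5;z\in W]\le C\mathcal E_*,\qquad(g(z)-g(0))^2\le Ce^{C\langle z\rangle^4}\mathcal E_*.\tag{5}$$
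Clipping $g(0)$ to $[0,\max h]$ yields
$$\operatorname{Var}h\le C\mathcal E_*+o(1).\tag{6}$$

Suppose now that $Eh^2=e^k$, where $k$ exceeds a large constant $k_0$. Note that $k\le2A_1n^{1/5}$. The event $\mathcal S=\{h>e^k/4,\ z\in W\}$ has probability at most $4e^{-k}$, and $E[h^2;\mathcal S]\ge e^k/2$. Since $Eh\le1$, (5) gives $g(0)^2\le C+C\mathcal E_*$.

Split $\mathcal S$ according to whether $\langle z\rangle^4\ge ck$, for a small $c$. Where this holds, use the first bound in (5). Elsewhere use Lemma 13 and the second bound. We obtain
$$e^k\le Ce^{-k}(1+\mathcal E_*)+Ck^{-5/4}\mathcal E_*+C\mathcal E(h)+Ce^{-k/2}\mathcal E_*\le C+Ck^{-5/4}\mathcal E_*.$$
By (1), the next step lowers $k$ by at least $cn^{-1/4}k^{5/4}$. Thus $k\le k_0$ after $O(n^{1/4})$ steps. By (1) and (6), another $O(n^{1/4})$ steps bring the variance below $1/100$.

**Lower bound.** The variable $z$ has bounded density, and $z-n^{-3/4}M\to0$ in probability. Hence $\operatorname{Var}(M^2)\ge cn^3$, and by Lemma 14 the spectral gap is $O(n^{-1/4})$. Finally, $T_{\rm mix}\ge({\rm gap}^{-1}-1)\log2$ [16]. ∎

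### 4.4 Proof of Corollary 4

Join two uniformly random vertices by a walk of bounded length that uses only pairs of parts with $p_{ij}>0$. Choose its intermediate vertices uniformly in the prescribed parts. Each step equals a given pair with probability $O(n^{-2})$, and some step crosses the cut at $S$ with probability at least $|S||V\setminus S|/n^2$.

The expected number of graph edges across this cut is therefore at least $c|S||V\setminus S|$. Chernoff's bound and a union bound over $S$ prove (i).

In (ii), the $O(n^{-2})$ terms move $\lambda(J)$ by $O(1/n)$ and may be ignored when estimating it. In both (ii) and (iii), $\lambda(EJ)=\lambda_*+O(1/n)$. We use two standard norm bounds [22].

- In (ii), $\|J-EJ\|=O(n^{-1/2})$ with probability $1-e^{-\Omega(n)}$. Theorems 1 and 3 then apply.
- In (iii), $\|J-EJ\|=O(\sqrt{\log n/d})$ with probability $1-o(1)$, and the row sums are bounded by Chernoff's bound. Theorem 2(a) then applies with $J^\circ=EJ$. ∎

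## 5 Conclusion

On dense stochastic partitioned graphs, the Swendsen-Wang sampler mixes in $O(\log n)$ steps away from one critical temperature, and in $\Theta(n^{1/4})$ steps at that temperature in zero field. We have not determined the crossover between these orders, which occurs when $n^{-1/2}\ll|\lambda(J)-1|\ll1$ or when a critical model has a vanishing nonzero field. Theorem 2(a) also leaves out sparse graphs at criticality and sparse graphs with $\lambda(J)\to\infty$.

## References

1. M. Aizenman, D. Barsky. Sharpness of the phase transition in percolation models. *Comm. Math. Phys.*, 1987.
2. N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence I. arXiv:2106.04105.
3. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
4. R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.
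5. A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. Štefankovič, E. Vigoda. On mixing of Markov chains: coupling, spectral independence, and entropy factorization. *Electron. J. Probab.*, 2022.
6. A. Blanca, P. Caputo, A. Sinclair, E. Vigoda. Spatial mixing and non-local Markov chains. *Random Structures Algorithms*, 2019.
7. A. Blanca, R. Gheissari, H. Park, X. Zhang. Rapid mixing of Potts Glauber dynamics throughout uniqueness. arXiv:2610.42059.
8. A. Blanca, Z. Song. Cutoff for the Swendsen-Wang dynamics on the complete graph. arXiv:2507.20482.
9. X. Chen, Z. Ju, T. Miao, Y. Yin, X. Zhang. Edge-tilting field dynamics. arXiv:2604.10525.
10. R. Edwards, A. Sokal. Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, 1988.
11. W. Feng, Heng Guo, J. Wang. Swendsen-Wang dynamics for the ferromagnetic Ising model with external fields. arXiv:2205.01985.
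12. S. Goel, R. Montenegro, P. Tetali. Mixing time bounds via the spectral profile. *Electron. J. Probab.*, 2006.
13. Heng Guo, M. Jerrum. Random cluster dynamics for the Ising model is rapidly mixing. *Ann. Appl. Probab.*, 2018.
14. Hongfu Guo, C. Pan. Degree-free block factorization of entropy from spectral independence. arXiv:2612.46366.
15. F. Koehler, H. Lee, A. Risteski. Sampling approximately low-rank Ising models. arXiv:2202.08907.
16. D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
17. Y. Long, A. Nachmias, W. Ning, Y. Peres. A power law of order 1/4 for critical mean field Swendsen-Wang dynamics. *Mem. AMS*, 2014.
18. V. Paliy, Y. Sohn. Rapid mixing within a phase for Ising models. arXiv:2610.23777.
19. S. Park, Y. Jang, A. Galanis, J. Shin, D. Štefankovič, E. Vigoda. Rapid mixing Swendsen-Wang sampler for stochastic partitioned attractive models. arXiv:1704.02232.
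20. B. Simon. Correlation inequalities and the decay of correlations in ferromagnets. *Comm. Math. Phys.*, 1980.
21. R. Swendsen, J.-S. Wang. Nonuniversal critical dynamics in Monte Carlo simulations. *Phys. Rev. Lett.*, 1987.
22. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs of Key Lemmas for Theorems 1 and 2

We use three technical lemmas, proved in Appendix C.

**Lemma 15.** *Fix $\zeta>0$, an edge set $\omega$, and a matrix $A$ with entries in $[0,a/n]$. Put $\bar x_v=1$ if $|\mathcal C_v|\ge\zeta n$, and $\bar x_v=\tanh\gamma(\mathcal C_v)$ otherwise. With probability at least $2^{-1-1/\zeta}$, the state $X$ produced by step 2 satisfies*
$$\|A(X-\bar x)\|^2\le4a^2\zeta n\qquad\text{and}\qquad|X(V)-\bar x(V)|\le2\sqrt\zeta\,n.$$

**Lemma 16.** *Consider independent percolation with edge probabilities $q=[q_{vw}]$. Suppose $\theta\in[0,1)^n$ satisfies $(q\theta)_v\ge b-\log(1-\theta_v)$ whenever $\theta_v>0$, and that $q(S,S)\le b|S|$ whenever $|S|\le k$. Then, in the percolation restricted to the support of $\theta$, $\Pr(|\mathcal C_v|>k)\ge\theta_v$.*

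**Lemma 17.** *Let $J$ be $K$-expanding at scale $\Theta(1/n)$. For each $a>0$ there is $b>0$ such that, if $y\in[0,1/a]^n$, $y(V)\ge an$ and $y\ge aJy-b$, then $\min_vy_v\ge b$.*

### A.1 Proof of Lemma 5

(a) Put $\bar\sigma=\sigma-m(y)$. The equation for $m(y)$ gives
$$e^{\sigma^TR\sigma/2+y\cdot\sigma}=e^{F(y)}\pi_y(\sigma)\,e^{\bar\sigma^TR\bar\sigma/2}.$$
Jensen's inequality gives $Z(y)\ge ce^{F(y)}$. It therefore suffices to bound $E_{\pi_y}\exp((1+c)\bar\sigma^TR\bar\sigma/2)$. Gaussian linearization and Hoeffding's lemma give
$$E_{\pi_y}e^{\bar\sigma^TA\bar\sigma/2}\le\det(I-A)^{-1/2}\qquad(0\preceq A\prec I).\tag{7}$$
The Hanson–Wright bound [22] gives $E_{\pi_y}e^{\bar\sigma^TA\bar\sigma}\le e^{C\|A\|_F^2}$ when $A$ has zero diagonal and $\|A\|$ is below an absolute constant.

Split $R=R_1+R_2+R_3$ spectrally, according to eigenvalues above $\delta$, in $[-\delta,\delta]$, and below $-\delta$. Since $\|R\|_F\le C$, the matrices $R_1$ and $R_3$ have rank and trace norm $O_\delta(1)$. Hence $\sum_v|(R_2)_{vv}|=O_\delta(1)$.

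Discard $R_3\preceq0$. Apply Hölder's inequality with an exponent close to $1$ for $R_1$ and a large constant exponent for $R_2$. The first factor is bounded by (7). For small $\delta$, the second is bounded by Hanson–Wright.

(b) By (a) and Hölder's inequality, $E_{\rho_y}(a\cdot\bar\sigma)^2\le C\|a\|^2$. So $E_{\rho_y}\sigma$ is $C$-Lipschitz in $y$. This remains true after any spins are fixed, because principal submatrices inherit the bounds on $R$.

Switching a fixed spin $\sigma_v$ changes the field on the other spins by $O(n^{-1/2})$ in $\ell_2$, and so changes their means by $O(1)$ in $\ell_1$. Thus ${\rm diag}(\operatorname{Var}\sigma_v)^{-1}\operatorname{Cov}(\sigma)$ has bounded absolute row sums. It follows that $\operatorname{Cov}(\sigma)\preceq C\,{\rm diag}(\operatorname{Var}\sigma_v)$ for every $y$.

The least value of ${\rm KL}(\nu\|\rho_y)$ over laws with mean $a$ is the Legendre transform of the log-moment generating function. Its Hessian in $a$ is an inverse covariance matrix, and so dominates $cD_a^{-1}$. The sum of the one-site divergences has Hessian $D_a^{-1}$. Both functions vanish to first order at $E_{\rho_y}\sigma$, so
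$$\sum_v{\rm KL}(\nu_v\|(\rho_y)_v)\le C\,{\rm KL}(\nu\|\rho_y).\tag{8}$$
Pinsker's inequality gives the first claim. For the second, (7) and (a) give $E_{\rho_y}e^{c\|A\bar\sigma\|^2}\le C$, and we apply the entropy inequality.

(c) Reveal the spins in a uniformly random order. Let $a_i$ be the expected conditional entropy of $f$ when $i$ spins remain hidden. The chain rule and (8), applied conditionally, give $a_i-a_{i-1}\le Ca_i/i$. Hence $a_i\ge c'a_n$ whenever $i\ge cn$. The set $\Lambda$ is uniform given its size, and that size is at least $cn$ with probability at least $1/2$. ∎

### A.2 Proof of Lemma 6

Let $\bar\omega$ contain each edge independently with probability $q_{vw}$, independently of $(\sigma,\varphi)$. Take $\omega$ to be its monochromatic part. Form $\Lambda_0$ by keeping each isolated vertex of $\bar\omega$ with probability $1/2$.

Condition on $\Lambda_0\setminus\{v\}$. If $\bar\omega$ has $j$ edges at $v$, deleting them multiplies the likelihood of this observation by at least $2^{-j}$. So $v$ is isolated with conditional probability at least
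$$\prod_w\Big(1+\frac{2q_{vw}}{1-q_{vw}}\Big)^{-1}\ge e^{-4J(v,V)}\ge c.$$
By sequential exposure, $\Lambda_0$ contains a set $\Lambda$ as in Lemma 5(c), chosen independently of $(\sigma,\varphi)$.

The set $\omega$ is determined by $(\bar\omega,\sigma_{V\setminus\Lambda})$, and further conditioning decreases expected entropy. Therefore
$$\mathcal D(f)\ge E\operatorname{Ent}(f|\Lambda,\sigma_{V\setminus\Lambda})\ge E\operatorname{Ent}(f|\varphi,\Lambda,\sigma_{V\setminus\Lambda})\ge c\,E\operatorname{Ent}(f|\varphi).$$
For $\nu\propto f\mu$ we have $\nabla g/g=Q^{1/2}(E_\nu[\sigma|\varphi]-E[\sigma|\varphi])$, so Lemma 5(b) bounds the gradient term. The variance bound follows by applying the entropy bound to $1+tf$ and letting $t\to0$. ∎

### A.3 Proof of Lemma 7

In this proof put $f_t=P^tf$, $a_t=E[\chi f_t]/E\chi$ and $\Delta=\operatorname{Ent}f-\operatorname{Ent}f_{T+1}$. For $t\le T$ and any $a$, the function $P^t\Psi_a(f)-\Psi_a(f_t)$ is nonnegative and has mean $\operatorname{Ent}f-\operatorname{Ent}f_t\le\Delta$. Reversibility gives
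$$E[\Psi_{a_t}(f)\,P^t\chi]\le\Delta+E[\chi\Psi_{a_t}(f_t)]\le C\Delta.\tag{9}$$

Next we compare the numbers $a_t$. Applying $\Psi_a(s)\ge(\sqrt s-\sqrt a)^2$ to each of the two conditional expectations in $P$ gives $E(\sqrt{f_t}-\sqrt{f_{t+1}})^2\le2\Delta$. Since $E\chi\ge c/(T+1)$, Minkowski's inequality shows that $a=\max_{t\le T}a_t$ satisfies $(\sqrt a-\sqrt{a_t})^2\le C\Delta$.

For $s\ge a$ we have $\Psi_a(s)\le\Psi_{a_t}(s)$. For $s\le a$ we have $\Psi_a(s)\le2(\sqrt s-\sqrt a)^2$. Thus $\Psi_a\le4\Psi_{a_t}+C\Delta$. Summing (9) over $t$ gives $c\operatorname{Ent}f\le cE\Psi_a(f)\le C\Delta$. ∎

### A.4 Proof of Lemma 8

The scale of $J^\circ$ is $\Theta(1/n)$, and either $\lambda(J^\circ)\ge1+\varepsilon$ or $\sum_v\tanh\gamma_v\ge\varepsilon n$. Let $u\ge0$ be the Perron vector of $J^\circ$ with $\|u\|^2=n$. The eigenvalue equation gives $u_v\le C$, and hence $u(V)\ge cn$.

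**The fixed point.** The map $\mathcal Ty=J^\circ\tanh(\gamma+y)$ is monotone. It preserves $[0,K]^n$ and satisfies $\mathcal Ty\ge cJ^\circ y$ there. In the first case, $\mathcal T(au)\ge au$ for a small constant $a$. In the second, $(\mathcal T0)(V)\ge cn$. In either case, iteration gives a fixed point $y^*$ with $y^*(V)\ge cn$, and Lemma 17 gives $\min y^*\ge c$.

Put $m^*=\tanh(\gamma+y^*)$. Uniformly in $\gamma_v\ge0$ and $t\ge c$,
$$t\operatorname{sech}^2(\gamma_v+t)\le(1-c')\tanh(\gamma_v+t).\tag{10}$$
Hence $D_{m^*}J^\circ m^*\le(1-c')m^*$. Since $m^*>0$, this proves the eigenvalue bound.

**The chain approximately solves the fixed-point equation.** Given $T$, (1) provides $t\in[2,T]$ with $\mathcal D(f_t)\le Cn/T$. Let $\sigma=X_t$ and $m=m(\gamma+Q^{1/2}\varphi)$. Then
$$\operatorname{artanh}m=\gamma+J^\circ\sigma-R(\sigma-m)+(Q^{1/2}\varphi-L\sigma).$$
Lemmas 5(b) and 6 give $E\|J^\circ(\sigma-m)\|^2\le Cn/T+C$. Together with (3), this yields
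$$E\|J^\circ X_t-\mathcal T(J^\circ X_t)\|^2\le Cn/T+o(n).\tag{11}$$

**The chain has a positive bias.** Let $\bar x$ be the vector of Lemma 15 for the step that produces $X_t$. We claim that there is a constant $c_0$, independent of $t$, such that $\Pr(\bar x(V)\ge c_0n)\ge c_0$ whenever $\zeta\le c_0$. In the field case this follows from $\bar x\ge\tanh\gamma$.

Suppose instead that $\lambda(J^\circ)\ge1+\varepsilon$. Let $S$ be the set of plus vertices of $X_{t-1}$. For a small constant $a$, maximize
$$H(\theta)=\tfrac12\theta^Tq\theta-\sum_v\int_0^{\theta_v}\big(a^2-\log(1-s)\big)\,ds$$
over $\theta\in[0,1]^n$ supported on $S$.

Condition on the edge set that produced $X_{t-1}$. The events $\{v\in S\}$ then have probabilities $p_v\ge1/2$, and any two of them are independent or identical. The test vector $\theta_v=au_v\mathbf 1\{v\in S\}/p_v$ therefore has $E\theta_v\theta_w\ge a^2u_vu_w$ and $E\theta_v^2\le2a^2u_v^2$. Since $q_{vw}=(2-o(1))\beta_{vw}$,
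$$EH(\theta)\ge(\varepsilon-o(1))a^2n-Ca^3n\ge cn.$$
As $\max H\le Cn$, it follows that $\max H\ge cn$ with probability $\Omega(1)$.

On this event the maximizer has a coordinate of size at least $c$. It also satisfies $(q\theta)_v=a^2-\log(1-\theta_v)$ on its support. For $|S'|\le c_0n$ we have $q(S',S')\le2(K|S'|/n+\eta)|S'|\le a^2|S'|$. Lemma 16 now gives a cluster larger than $c_0n$ with probability $\Omega(1)$, which proves the claim.

**Conclusion.** By the claim and Lemma 15, with probability $c(\zeta)>0$ the vector $J^\circ X_t$ lies within distance $C\sqrt{\zeta n}$ of $y=J^\circ\bar x\in[0,K]^n$, and $y(V)\ge cn$. Choose $T$ large and $\eta$ small. By (11), with probability at least $c(\zeta)/2$ we also have $\|y-\mathcal Ty\|\le C\sqrt{\zeta n}$.

The vector $y'=\mathcal Ty$ then satisfies $y'(V)\ge cn$ and $\|y'-\mathcal Ty'\|_\infty\le C\sqrt\zeta$. For small $\zeta$, Lemma 17 gives $\min y'\ge c$.

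Let $b\ge1$ be the least number with $y'\le by^*$ and $y^*\le by'$. By concavity and (10), the coordinatewise ratios between $\mathcal Ty'$ and $y^*$ are at most $1+(1-c')(b-1)$. Thus $b-1\le(1-c')(b-1)+C\sqrt\zeta$. This gives $\|J^\circ X_t-y^*\|\le C\sqrt{\zeta n}$. Since $y^*=J^\circ m^*$, taking $\zeta$ small proves the lemma. ∎

### A.5 Proof of Lemma 9

We may assume $\delta<1$. Put $\theta=1-\delta/16$ and choose $B_0$ with $\theta B_0/5\ge1-\log(1-\theta)$. Rescale the dominated matrix $J'$ so that $B=B_0$, and then take $\zeta$ small.

Call a state *spread* if all but $16K^2\zeta n$ vertices have $J'$-weight at least $B_0/4$ to the plus vertices. On the event of Lemma 15 with $A=J'$, all but $16K^2\zeta n$ coordinates of $J'X$ are at least $-B_0/2$, so $X$ is spread. On the same event, its number of minus spins is at most $\sqrt\zeta n$ plus half the number of vertices in clusters smaller than $\zeta n$.

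Now start from a spread state with $N$ minus spins, and let $S$ be the set of its non-exceptional plus vertices. Then $J'(v,S)\ge B_0/5$ for all $v\in S$. Apply Lemma 16 to the smaller edge probabilities $1-e^{-2J'_{vw}}\in[J'_{vw},2J'_{vw}]$, with the vector $\theta\mathbf 1_S$, $b=1$ and $k=\zeta n$. By Markov's inequality, with probability at least $1/2$ all but $\delta n/8$ vertices of $S$ lie in clusters larger than $\zeta n$.

Hence, with probability $\Omega(1)$, the next state is spread and has at most $N/2+\delta n/4$ minus spins. Repeating this $\lceil\log_2(2/\delta)\rceil$ times proves the lemma. ∎

### A.6 Proof of Lemma 10

Put $\delta=1/(8K)$, $k=n/(1000KB)$ and $h=\sum_v\tanh\gamma_v$. Call a cluster *giant* if it has more than $n/2$ vertices, and *small* otherwise. Let $s_v=|\mathcal C_v|\mathbf 1\{\mathcal C_v\text{ is small}\}$. We use two facts, valid for large $B_1$.

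**(F1)** Percolation on a monochromatic set of size at least $(1-2\delta)n$ leaves at most $k/8$ of its vertices in small clusters, except with probability $n^{-3}$.

Indeed, otherwise some union of small clusters has size $j\in[k/8,n/2]$. By (4), this has probability at most $\sum_{j\ge k/8}(en/j)^je^{-Bj/2}$.

**(F2)** If the minority has at most $k$ vertices, then for every $v$,
$$Es_v\le2,\qquad E(s_v-1)_+\le\tfrac1{16},\qquad\sum_wq_{vw}Es_w\le\tfrac1{16}.$$

To see this, count spanning trees. For $1\le j\le n/2$, the probability that $s_v=j$ is at most $(2eKBk/n)^{j-1}$ for a minority vertex. By (4), it is at most $(2eKB)^{j-1}e^{-Bj/2}$ for a majority vertex. The first two bounds follow, and the last sum is at most $(2KB/n)(2k+ne^{-B/4})$.

**Reaching a small minority.** By Lemma 9, the minority size $N$ falls below $\delta n/2$ with probability $\Omega(1)$. Outside the exceptional event in (F1), a step gives $N'\le N+k/8$ and $EN'\le(N+k/8)/2$. During the next $\lceil\log_2(8n/k)\rceil=O(\log B)$ steps, $N$ stays below $\delta n$. At the end, $N\le k$ with probability at least $2/3$. Run two copies independently up to this point.

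**A contracting coupling.** Let $\Delta$ be the symmetric difference of the two minorities. Use the same percolation $\bar\omega$ on all edges for both copies. Label both giants $+$. Give a small cluster common to both copies a common label, and label all other small clusters independently. Each label will be $+$ with probability at least $1/2$. Take the vertices labelled $-$ as the new minorities.

A small cluster of one copy that is not a cluster of the other either meets $\Delta$, or is joined to $\Delta$ by an edge of $\bar\omega$ that is bichromatic in its own copy. Such edges are independent of that copy's clusters. By (F2), these clusters contain on average at most $|\Delta|/8$ vertices outside $\Delta$ per copy. A vertex of $\Delta$ gets different labels with probability at most $1/2$. Hence
$$E|\Delta'|\le\tfrac34|\Delta|.\tag{12}$$
Given the edges, and outside the exceptional event in (F1), each new minority has mean size at most $9k/16$. Its conditional variance has mean at most $2n$. So its size is at most $3k/4$ except with probability $o(1/\log n)$. We abandon the coupling if (F1) fails or a minority exceeds $k$.

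**Stage I.** Suppose $h\le\sqrt n$. Use uniform labels and interpret them as spins relative to the giant. To obtain the true transition, it suffices to change the label of each small cluster $\mathcal C$ with probability at most $\sum_{v\in\mathcal C}\tanh\gamma_v$. By (F2), this changes at most $2h$ vertices per copy on average.

So the minorities still stay below $k$ with probability $1-o(1/\log n)$ per step, and $E|\Delta'|\le\frac34|\Delta|+4h$. After $O(\log n)$ steps, $|\Delta|\le40(h+1)^2$ with probability at least $1/2$. If $h>\sqrt n$, this bound is automatic and we skip the stage.

**Stage II.** Consider the *forced* process in which both giants receive spin $+$ and the labels are the actual spins of the small clusters. By (12), its two copies agree after $\ell=\lceil C\log(h+2)\rceil$ steps with probability at least $3/4$.

Let $\mathcal K_t,\mathcal K_t'$ be the giants at step $t$. The true chains can be coupled to follow the forced process at that step with probability $\vartheta_t$, where
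$$-\log\vartheta_t\le e^{-2\gamma(\mathcal K_t)}+e^{-2\gamma(\mathcal K_t')}.$$
They therefore agree with probability at least $E_{\rm forced}[\prod_t\vartheta_t;\text{ agreement}]$. By Markov's inequality, this is $\Omega(1)$ once we show that $E_{\rm forced}\,e^{-2\gamma(\mathcal K_t)}\le C/(1+h)$ for $t\ge2$, on the event that the coupling is still running.

We may assume $h\ge1$. Give each vertex $v$ weight $\tanh\gamma_v$, and let $S$ consist of the $\lfloor\delta n\rfloor$ heaviest vertices. Its weight is at least $\delta h/2$. After a forced step, the weight of the plus vertices of $S$ has conditional mean at least $\delta h/4$. By (F2), its conditional variance has mean at most $2h$. So this weight is at least $\delta h/8$, except with probability $C/h$.

In the next step, first expose the edges among the plus vertices outside $S$. By (F1), they form a cluster that misses at most $3\delta n$ vertices of $V$. Each plus vertex of $S$ has coupling weight at least $B/2$ to this cluster, and so joins it independently with probability at least $1/2$. Since $1-e^{-2\gamma_v}\ge\tanh\gamma_v$, the conditional mean of $e^{-2\gamma(\mathcal K_t)}$ is at most $e^{-\delta h/16}$. This gives the required bound. ∎

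## B Proofs of Key Lemmas for Theorem 3

Call $\sigma$ *$s$-regular* if $\|J(u\sigma)\|_\infty\le s$. Mark each vertex independently with probability $1-e^{-s^2}$. Let $\Gamma^\pm$ be the union of the clusters of spin $\pm$ that contain a mark, and put $\Gamma=\Gamma^+\cup\Gamma^-$. The following lemma is proved in Appendix C.

**Lemma 18.** *There is $s_0>0$ such that the following hold for $n^{-1/4}\le s\le s_0$, conditionally on any $s$-regular $\sigma$.*

*(a) $\Pr(v\in\Gamma)\le Cs$, $E[|\mathcal C_v|;v\notin\Gamma]\le C/s$ and $E|\Gamma|\ge cns$.*

*(b) For $a\in[0,1]^n$, $\operatorname{Var}a(\Gamma^\pm)\le Cn/s$. Moreover, $Ea(\Gamma^\pm)$ is a $C$-Lipschitz function of the $s$-regular state $\sigma$ in Hamming distance.*

*(c) $\Pr(v\notin\Gamma)=\exp\big(-s^2-2EJ(v,\Gamma^{\sigma_v})+O(1/(ns))\big)$.*

### B.1 Proof of Lemma 11

Write $\lambda=\lambda(J)$. The eigenvalue equation gives $u_v\le C$, so $u(V)\ge cn$, and Lemma 17 gives $u_v\ge c$. The reversible kernel $\beta_{vw}u_w/(\lambda u_v)$ then has conductance at least $c$. Cheeger's inequality [16] bounds the second eigenvalue, and it follows that $R$ is weak.

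Given $\varphi$, the field is $y=xu$. Put $m=m(xu)$ and $\tau=x-u\cdot m/n$. Then
$$\operatorname{artanh}m=Jm+\tau u,\qquad\Phi'(z)=n^{3/4}\tau.\tag{13}$$
Since $m(0)=0$, we have $\|m\|\le C|x|\sqrt n$, and so $\|\operatorname{artanh}m\|_\infty=\|Rm+xu\|_\infty\le C|x|$. Taking the inner product of (13) with $u$ gives $|\tau|\le C(|x|^3+|x|n^{-1/2})$.

Now let $x\ge Cn^{-1/4}$ and suppose $\tau<x/2$. Put $b=u\cdot m/n>x/2$ and $a=\|m\|^2/n\ge b^2$. Taking the inner product of (13) with $m$ gives
$$\tau b\ge a^2/3-(\lambda-1)a\ge a^2/6\ge b^4/6.$$
In all cases, then, $\tau\ge\min(x/2,x^3/48)$. Evenness of $\Phi$ follows from spin symmetry. ∎

We record one consequence. By Hoeffding's inequality, Lemma 5(a) and $\|m\|_\infty\le C|x|$, there is $C_1$ such that, under both $\pi_{xu}$ and $\rho_{xu}$,
$$\Pr(\sigma\text{ is not }s\text{-regular})\le Ce^{-cns^2}\qquad\text{if }s\ge\max(C_1|x|,n^{-1/4}).\tag{14}$$

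### B.2 Proof of Lemma 12

Write $\nu=f\mu$ and $\mathcal D=\mathcal D(f)$. We first show that, for $t$ below a small constant $t_0$,
$$\nu(t\le|x|\le2t)\le\frac{C(\mathcal D+1)}{nt^5}.\tag{15}$$
We may assume that $nt^5$ exceeds a large constant. Put $s=2C_1t$ and $N=\sum_{v\notin\Gamma}u_v\sigma_v$. We will show that $|x|\approx t$ forces a bias in $N$ that uniform cluster spins are very unlikely to produce.

**The bias under a product measure.** Fix $x$ with $t\le|x|\le2t$, and draw $\sigma$ from $\pi_{xu}$. Put
$$a_v^\pm=\Pr(\sigma_v=\pm,\ v\notin\Gamma),\qquad b_v^\pm=\Pr(v\in\Gamma^\pm),\qquad d=a^+-a^-=m-(b^+-b^-).$$
By Lemma 18(b), $E[J(v,\Gamma^\pm)|\sigma]$ agrees on regular states with a $(C/n)$-Lipschitz function on the whole cube. Given $\sigma_v$, that function has variance $O(1/n)$, and its mean is within $O(1/n)$ of $(Jb^\pm)_v$. Averaging Lemma 18(c) and using (14), we get
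$$a^\pm=\frac{1\pm m}2\exp\big(-s^2-2Jb^\pm+O(1/(ns))\big).$$
Divide these two equations and use (13). This gives
$$\operatorname{artanh}\frac d{a^++a^-}=Jd+\tau u+O(1/(ns)).$$
Since $a^++a^-=1-O(s)$ and $\|d\|_\infty\le Cs$, it follows that
$$\|(I-J)d-\tau u\|\le Cs\|d\|+C/(s\sqrt n).$$
We have $|\tau|\ge cs^3\gg1/(ns)$ and $|1-\lambda|\le s$. Projecting onto $u$ therefore gives $\|d\|\ge cs^2\sqrt n$. Projecting onto $u^\perp$, where $I-J\succeq cI$, shows that the component of $d$ there has norm at most $\|d\|/2$ if $t_0$ is small. Hence $|EN|=|u\cdot d|\ge4c_1ns^2$ for a constant $c_1>0$.

**Transfer to $\nu$.** Let $\Sigma$ be the set of $s$-regular $\sigma$ with $|E[N|\sigma]|\ge2c_1ns^2$. This set does not depend on $x$. By Lemma 18(b), (14) and McDiarmid's inequality for a Lipschitz extension, $\pi_{xu}(\Sigma^c)\le Ce^{-cns^4}$. Lemma 5(a) gives a bound of the same form for $\rho_{xu}$. By (2) and Lemma 6,
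$$\nu(t\le|x|\le2t,\ \sigma\notin\Sigma)\le C(\mathcal D+1)/(ns^4).$$
To bound $\nu(\Sigma)$, take a large constant $C_2$ and consider the event
$$\mathcal A=\Big\{|N|\ge c_1ns^2,\ \sum_{v\notin\Gamma}|\mathcal C_v|\le C_2n/s\Big\}.$$
For $\sigma\in\Sigma$, Lemma 18 with the Chebyshev and Markov inequalities gives $\Pr(\mathcal A|\sigma)\ge1/2$.

Now keep $\omega$ and the marks, and resample the cluster spins uniformly. By Hoeffding's inequality, $\mathcal A$ then has probability at most $2e^{-cns^5}$. The divergence of the original joint law from the resampled one is exactly $\mathcal D$. So (2) gives $\nu(\Sigma)\le C(\mathcal D+1)/(ns^5)$, and (15) follows.

**Conclusion.** We have $\sqrt n\,\tau=\xi+u\cdot(\sigma-m)/\sqrt n$. Lemmas 5(b) and 6 thus give $nE_\nu\tau^2\le C(\mathcal D+1)$, and so $\nu(|x|\ge t_0)\le C(\mathcal D+1)/n$.

Summing (15) over dyadic scales bounds $\nu(|x|\ge t)$ by $\min\{1,C(\mathcal D+1)/(nt^5)\}$ for $t\le2$. Beyond that range we use $|x|\le1+|\xi|/\sqrt n$. Integration gives
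$$nE_\nu x^4\le Cn^{1/5}(\mathcal D+1)^{4/5}.$$
Under $\nu$, the density of $z$ is at most $n^{1/4}$. Under $\mu$, it is at least $e^{-C\langle z\rangle^4}$. The chain rule and Lemma 6 now give
$$\operatorname{Ent}f\le C\mathcal D+C\log n+CnE_\nu x^4.$$
Since $\mathcal D\le Cn$, the lemma follows. ∎

### B.3 Proof of Lemma 13

Constants here may depend on $A$. Put $h_1=E[h|z]$ and $h_2=E[h|\omega]$. By Lemma 6, the variable $\Xi=(h-h_1)^2+(h-h_2)^2$ has mean at most $C\mathcal E(h)$.

Let $\mathcal I\subseteq W$ be an interval of length $\Theta(\ell)$, where $\ell=n^{-1/8}\langle z_*\rangle^{-1/2}$ for some $z_*\in\mathcal I$. We prove
$$\min_aE[(h-a)^2;z\in\mathcal I]\le C\,E[\Xi;z\in\mathcal I].\tag{16}$$
Write $p=\Pr(z\in\mathcal I)$. We have $\ell\langle z_*\rangle^3\le C$. By Lemma 11, the density of $z$ is therefore $\Theta(p/\ell)$ on $\mathcal I$, and
$$\Pr({\rm dist}(z,\mathcal I)\le j\ell)\le Ce^{Cj}p\qquad(j\ge1).\tag{17}$$

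**Many clusters have moderate size.** Put $s=Cn^{-1/4}\langle z_*\rangle$. Given $z\in\mathcal I$, (14) shows that $\sigma$ is $s$-regular with probability $1-o(1)$. Fix such a $\sigma$, and let
$$\Theta_s=\sum_v\big(1-e^{-s^2|\mathcal C_v|}\big)=E[|\Gamma|\,|\,\omega].$$
For any constant $b\ge1$,
$$\Theta_{bs}\le b^2s^2\sum_{|\mathcal C|\le s^{-2}}|\mathcal C|^2+2\Theta_s.$$
By Lemma 18, $E\Theta_s\le Cns$, $E\Theta_{bs}\ge cbns$ and $\operatorname{Var}\Theta_{bs}=o(n^2s^2)$. For large $b$ it follows that, with probability at least $2/3$,
$$\sum_{|\mathcal C|\le\sqrt n}|\mathcal C|^2\ge cn/s.$$
Call such an $\omega$ *rich*. Then $\Pr(\text{rich},\ z\in\mathcal I)\ge p/2$.

**These clusters spread $z$ over $\mathcal I$.** For each rich $\omega$, fix a family $\mathcal F$ of clusters of size at most $\sqrt n$ with $\sum_{\mathcal F}|\mathcal C|^2=\Theta(n/s)$. Write
$$z=z_0+Y,\qquad Y=n^{-3/4}\sum_{\mathcal C\in\mathcal F}u(\mathcal C)\sigma_{\mathcal C}+n^{-1/4}\xi.$$
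Given $(\omega,z_0)$, the signs in $Y$ are independent and uniform. So $Y$ is sub-Gaussian at scale $\ell$ and has variance $\Theta(\ell^2)$.

Chebyshev's inequality and (17) give $\Pr(\text{rich},\ {\rm dist}(z_0,\mathcal I)\le j\ell)\le Ce^{Cj}p$. Hence
$$\Pr(\text{rich},\ z\in\mathcal I,\ {\rm dist}(z_0,\mathcal I)>j_0\ell)\le Cp\sum_{j\ge j_0}e^{Cj-cj^2}\le p/4$$
for a large constant $j_0$. The event $\mathcal B=\{\text{rich},\ {\rm dist}(z_0,\mathcal I)\le j_0\ell\}$ thus has probability at least $p/4$.

The cluster terms in $Y$ are $O(n^{-1/4})$. By the Berry–Esseen theorem, the distribution function of their sum is within $Cn^{-1/4}/\ell$ of that of a Gaussian with the same variance. For a large constant $C'$, every interval of length $C'n^{-1/4}$ within distance $O(j_0\ell)$ of zero therefore has probability at least $cn^{-1/4}/\ell$. Adding $n^{-1/4}\xi$ shows that, on $\mathcal B$, the density of $z$ given $(\omega,z_0)$ is at least $c/\ell$ throughout $\mathcal I$.

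Since $h_2$ is determined by $\omega$,
$$E[(h_1-h_2)^2;z\in\mathcal I]\ge\frac{cp}\ell\min_a\int_{\mathcal I}(h_1-a)^2\,dz\ge c\min_aE[(h_1-a)^2;z\in\mathcal I].$$
This proves (16).

**Interpolation.** Partition $W$ into consecutive intervals whose lengths are comparable to the local value of $\ell$. Apply (16) to the union of each adjacent pair, and let $g$ take the minimizing value at their common endpoint. Interpolate linearly, keeping $g$ constant on the two extreme intervals.

On an interval with endpoint values $a$ and $a'$, both $(h-g)^2$ and $\ell^2(g')^2$ are at most $C(h-a)^2+C(h-a')^2$. Summing over the intervals proves the lemma. ∎

### B.4 Proof of Lemma 14

Given $\omega$, the cluster spins are independent and uniform, so $\operatorname{Var}(M^2|\omega)=2\sum_{\mathcal C\ne\mathcal C'}u(\mathcal C)^2u(\mathcal C')^2$. Given $\mathcal C_v=S$, the rest of the system is the zero-field model on $V\setminus S$. Let $\kappa(S)$ be the second moment of $\sum_{w\notin S}u_w\sigma_w$ in that model. Then
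$$\mathcal E(M^2)\le C\sum_vE\big[|\mathcal C_v|\,\kappa(\mathcal C_v)\big].$$
We use two classical facts about zero-field ferromagnets (see [20]). Correlations increase with the couplings, and $E\sigma_v\sigma_{v'}\le\sum_w\beta_{vw}E\sigma_w\sigma_{v'}$ for $v\ne v'$. The first fact and Lemma 11 give $\kappa(S)\le EM^2\le Cn^{3/2}$.

A unit vector supported outside $S$ has squared inner product at most $1-c|S|/n$ with $u/\sqrt n$. By Lemma 11, $\lambda(J_{V\setminus S})\le1-c|S|/n$ once $|S|\ge C\sqrt n$. The second fact then bounds the covariance matrix entrywise by $(I-J_{V\setminus S})^{-1}$, so $\kappa(S)\le Cn^2/|S|$. Combining the two bounds,
$$\mathcal E(M^2)\le Cn^2\sum_vE\min(1,|\mathcal C_v|/\sqrt n).$$
Put $s=\max(n^{-1/4},\|J(u\sigma)\|_\infty)$. Given $\sigma$, each summand is at most $2E[1-e^{-s^2|\mathcal C_v|}\,|\,\sigma]\le Cs$. This follows from Lemma 18(a) when $s\le s_0$ and is trivial otherwise. Finally, (14) and Lemma 11 give $Es\le Cn^{-1/4}$. ∎

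## C Proofs of Technical Lemmas

### C.1 Proof of Lemma 15

There are at most $1/\zeta$ clusters of size at least $\zeta n$. All of them receive spin $+$ with probability at least $2^{-1/\zeta}$. Given this, $X$ has mean $\bar x$, and the other clusters satisfy $\sum|\mathcal C|^2\le\zeta n^2$. Hence $E\|A(X-\bar x)\|^2\le a^2\zeta n$ and $\operatorname{Var}X(V)\le\zeta n^2$. Each of the two claims then fails with conditional probability at most $1/4$. ∎

### C.2 Proof of Lemma 16

Explore the cluster $S$ of $v$ by testing, one at a time, the edges from a discovered vertex $w$ to an undiscovered vertex $w'$. Start with the value $1-\theta_v$. At each test, divide the value by $1-q_{ww'}\theta_{w'}$, and also multiply it by $1-\theta_{w'}$ if the edge is open.

This defines a nonnegative martingale. Its final value is at least
$$\prod_{w\in S}(1-\theta_w)\,\exp\Big(\sum_{w\in S,\,w'\notin S}q_{ww'}\theta_{w'}\Big)\ge e^{b|S|-q(S,S)},$$
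which is at least $1$ when $|S|\le k$. Hence $\Pr(|S|\le k)\le1-\theta_v$. ∎

### C.3 Proof of Lemma 17

Start with $S=\{v:y_v\ge a/2\}$, which has at least $a^2n/2$ vertices. Suppose that $y\ge t$ on the current set $S$. By expansion, at least a fraction $1/(2K)$ of the vertices outside $S$ have $J(v,S)\ge\beta|S|/2\ge c$. These vertices satisfy $y_v\ge act-b$, and we add them to $S$.

After a bounded number of rounds, $|V\setminus S|\le n/(4K)$. Every vertex then has $J(v,S)\ge\beta n/2$, and one more round covers $V$. For small enough $b$, the lower bounds in all rounds exceed $b$. ∎

### C.4 Proof of Lemma 18

Let $S$ be one of the two spin classes. The percolations on the two classes are independent. Regularity gives
$$2J(u\mathbf 1_S)=\lambda u\pm J(u\sigma)=u+O(s).\tag{18}$$
For $S'\subseteq S$, let $\Gamma(S')$ be the union of the marked clusters of the percolation on $S'$. This set increases with $S'$. For $v\in S$, put $\theta_v=\Pr(v\in\Gamma(S))$ and $y_v=2\sum_{w\in S}\beta_{vw}\theta_w$. Exposing the edges at $v$ last gives
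$$1-\theta_v=e^{-s^2}\,E\exp\big(-2J(v,\Gamma(S\setminus v))\big).\tag{19}$$

**Upper bounds in (a).** By Jensen's inequality, $\theta_v+\theta_v^2/2\le s^2+y_v$. Multiply by $u_v$, sum over $S$, and use (18). This gives $\sum\theta_v^2\le Cns^2+Cs\sum\theta_v$. By Cauchy–Schwarz, $\sum\theta_v\le Cns$, and hence $\theta_v\le s^2+y_v\le Cs$.

The same bound holds on every $S'\subseteq S$. Since $te^{-t}\le1-e^{-t}$, on every such $S'$ we also have
$$E[|\mathcal C_v|;v\notin\Gamma(S')]=E\big[|\mathcal C_v|e^{-s^2|\mathcal C_v|}\big]\le\theta_v/s^2\le C/s.$$

**Part (b).** Add a vertex $v\in S\setminus S'$ to $S'$. Other vertices join $\Gamma(S')$ only if they lie in unmarked clusters joined to $v$, and only if $v$ is marked or joined to $\Gamma(S')$. The expected gain is thus at most
$$1+E\Big[\Big(s^2+\frac Cn|\Gamma(S')|\Big)\frac Cn\sum_{w\in S'\setminus\Gamma(S')}|\mathcal C_w|\Big].$$
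Given an unmarked cluster $\mathcal C_w$, the set $\Gamma(S')$ is distributed as $\Gamma(S'\setminus\mathcal C_w)$, whose mean size is at most $Cns$. So the expected gain is at most $C$. Two regular spin classes can be compared through their intersection, which proves the Lipschitz claim.

For the same reason, conditioning on an unmarked cluster $\mathcal C_v$ lowers the mean of $a(\Gamma(S))$ by at most $C|\mathcal C_v|$. Therefore
$$\operatorname{Var}a(\Gamma(S))=\sum_{v\in S}a_v\,E\big[Ea(\Gamma(S))-a(\Gamma(S));\ v\notin\Gamma(S)\big]\le Cn/s.$$

**Part (c).** By the estimates just proved, the bounded variable $2J(v,\Gamma(S\setminus v))$ has mean $y_v+O(1/n)$ and variance $O(1/(ns))$. Substituting into (19) proves (c).

**Lower bound in (a).** Since $1/(ns)=o(s^2)$ and $\theta_v\le Cs\le1/2$, part (c) gives $(1+Cs)\theta_v\ge s^2/2+y_v$. Multiply by $u_v$, sum over both spin classes, and use (18). We obtain $Cs\,E|\Gamma|\ge cns^2$, as required. ∎
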